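# Streaming Stratified Random Sampling with Few Substrata: A Fibonacci Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified random sampling (SRS) keeps one uniform sample from each of $r$ strata. Nguyen, Shih, Srivastava, Tirthapura and Xu showed that on a stream, the variance of such a sample can be forced to be $\Omega(r)$ times that of their offline optimum, VOILA. We ask what happens if each stratum may be kept as $k$ separately sampled substrata.

For every fixed $k$, we show that the best possible variance ratio is
$$\Theta\big(r^{1/(F_{k+2}-1)}\big),$$
where $F_j$ is the $j$th Fibonacci number. For $k=1,2,3,4,5$ this is $r,\ r^{1/2},\ r^{1/4},\ r^{1/7},\ r^{1/12}$. For a constant ratio, $(1+o(1))\log_\varphi\log_2 r$ substrata are necessary and sufficient, where $\varphi$ is the golden ratio. The comparison is at equal memory when the offline allocation takes at most half of each stratum. For arbitrary data, any fixed fraction of extra memory suffices. If the substrata need only be formed when a query arrives, the optimal ratio is instead $\Theta(r^{1/(2^k-1)})$.

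## 1 Introduction

Approximate query processing systems often summarize data by a stratified random sample. The data is divided into strata, a uniform sample is drawn from each, and a budget of $M$ records is shared among them. Neyman allocation [2] gives stratum $i$ a share proportional to $n_i\sigma_i$, its size times its standard deviation. VOILA [1] extends this to *bounded* strata, which have too few records to fill their shares.

On a stream, these shares change. A uniform sample is easy to shrink but hard to enlarge, because discarded records cannot be recovered. For instance, take $M=10^5$ and $1000$ strata, each with $10^6$ records and standard deviation $1$. Each stratum gets $100$ samples. Now one stratum receives another $10^6$ records, with the same mean and standard deviation $10^4$. Its offline share rises to $93\%$ of the memory. A streaming sampler must sample the new records at the same rate as the old ones, so it holds only about $200$ records from this stratum. Its variance is about $450$ times the optimum. This effect is behind the $\Omega(r)$ lower bound of [1].

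There is a simple remedy in this example. Halve the existing samples, and open a second reservoir of size $50{,}000$ for the new records. The result is still a stratified random sample, with one stratum divided into two *substrata*. Its variance is slightly below the offline figure.

The remedy cannot be repeated for free. Each substratum is another reservoir to maintain and another sampling weight for queries to handle. Two substrata can be merged, but the union inherits the lower sampling rate. This raises the question that we study: *how close to the offline optimum can a streaming sampler stay with only $k$ substrata per stratum?*

### 1.1 Our Contributions

Let $F_1=F_2=1$, and put $L_k=F_1+\dots+F_k=F_{k+2}-1$. Thus $L_0=0$, $L_1=1$ and $L_k=L_{k-1}+L_{k-2}+1$.

**– Streaming Lower Bound:** For fixed $k$, every sampler has variance ratio $\Omega(r^{1/L_k})$ (Theorem 1). This holds even if its substrata are randomized, depend on the record values, and are redrawn arbitrarily over time.

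**– A Matching Streaming Algorithm:** Our algorithm F-VOILA has ratio $O(r^{1/L_k})$, with a constant independent of $k$ (Theorem 2). It keeps exactly uniform samples within a hard memory bound, and handles bounded strata. The two theorems also determine, to first order, how many substrata a constant ratio requires (Corollary 1).

**– Optimal Merge Schedules:** Both bounds come from a problem of merging intervals online. We solve it with a forest of Fibonacci trees, and show that the solution stays optimal when the constraints are slightly relaxed.

**– Substrata Chosen at Query Time:** If only the reported sample is limited to $k$ substrata, the optimal ratio is $\Theta(r^{1/(2^k-1)})$ (Theorem 3). Maintaining the substrata continuously therefore costs a polynomial factor for every fixed $k\ge2$.

### 1.2 Related Work

The closest work is that of Nguyen et al. [1], who prove the lower bound for one sample per stratum and name streaming restratification as a direction for future research. Our hard instance extends their idea of raising the variance of a poorly sampled stratum to many nested scales. The threshold form of the optimal offline allocation appears in Stenger and Gabler [4]; see also [5]. Gemulla et al. [6] study the enlargement of a uniform sample. Al-Kateb and Lee [7] and Ting [8] adjust per-stratum samples on a stream. Weighted methods such as priority sampling [9] allow every record its own sampling rate. We know of no earlier trade-off between the number of substrata and the variance ratio to the offline optimum.

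We borrow the hypergeometric merging of reservoirs from Brown and Haas [10]. Storing a separate set of records in full is also standard, as in outlier indexing [11].

Our merge constraint resembles those of exponential histograms [12] and recency-proportional stream curation [13], where dyadic schedules keep logarithmically many intervals. Here the exact number of intervals determines an exponent, so we need an optimal schedule. The golden ratio also arises in online checkpointing with three checkpoints [14, 15], where the objective is even spacing. Fibonacci trees themselves are classical [16].

## 2 Overview

### 2.1 Preliminaries

Each record has a real value and belongs to one of $r\ge2$ strata, some of which may be empty. For a set $P$ of records, let $Q(P)$ be the sum of squared deviations from its mean, and let $w(P)=\sqrt{|P|\,Q(P)}$ be its *weight*. Neither quantity decreases when records are added. Stratum $i$ currently has $n_i$ records and weight $w_i=n_i\sigma_i$. Put $n=\sum n_i$ and $W=\sum w_i$.

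**Definition 1.** A *$k$-sampler* with memory $M$ satisfies the following after every arrival.

1. The records seen in each stratum are partitioned into substrata, and a sample of size $s_P\ge1$ is held from each substratum $P$. The sizes may be random. Given the sizes, the samples are independent and uniform without replacement.
2. A substratum is *take-all* if it is stored in full with probability one, and *sampled* otherwise. Each stratum has at most $k$ sampled substrata.
3. The samples contain at most $M$ records in total. All other records are lost. Counters are not charged to $M$.

The partition may be any function of the stream so far. It may also depend on a random seed, provided these conditions hold for each value of the seed.

As in [1], we measure a sample by the variance $V$ of its estimate of the population mean, $\frac1n\sum_P|P|\bar y_P$, where $\bar y_P$ is the sample mean in $P$. Define the *cost*
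$$K=\mathbb E\sum_P\Big(\frac{|P|}{s_P}-1\Big)Q(P).$$
The standard variance formula [3] gives $n^2V$ by multiplying each term with $|P|\ge2$ by $|P|/(|P|-1)$. Hence
$$K\le n^2V\le2K. \tag{1}$$

**The offline optimum.** The objective minimized by VOILA under budget $B$ has value $V^*(B)=K^*(B)/n^2$, where
$$K^*(B)=\inf\Big\{\sum_i w_i^2\Big(\frac1{s_i}-\frac1{n_i}\Big):\ 0<s_i\le n_i,\ \sum_i s_i\le B\Big\}.$$
The sums are over nonempty strata, and the $s_i$ are real. Capping the Neyman allocation $Bw_i/W$ at $n_i$ shows that
$$K^*(B)\le W^2/B. \tag{2}$$

A sampler has *variance ratio* at most $R$ if $V\le R\,V^*(M/2)$ at all times, on all streams.

The smaller offline budget matters only when some stratum is bounded or nearly so. Suppose $Mw_i/W\le n_i/2$ for all $i$. Then Cauchy–Schwarz and (2) give
$$K^*(M)\ge\frac{W^2}M-\sum_i\frac{w_i^2}{n_i}\ge\frac{W^2}{2M}\ge\frac{K^*(M/2)}4. \tag{3}$$
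Our lower-bound streams satisfy this condition. So all our bounds also hold, up to a factor of four, for the equal-memory comparison on such data.

### 2.2 Solution Overview

Suppose we aim for ratio $\rho$. Informally, a stratum is at *level* $x$ when its offline share is about $\rho^xM/r$. A substratum opened at level $a$ gets a reservoir of size proportional to $\rho^a$. If it holds the records that arrived before level $b$, its weight is proportional to $\rho^b$, so its cost is proportional to $\rho^{2b-a}$. In the same units, the offline cost of the stratum is $\rho^x$. We can therefore afford the substratum once
$$2b-a\le x+1.$$
We must keep $k$ intervals of levels satisfying this inequality as $x$ grows, and we can only merge old intervals.

Section 3 shows that $k$ intervals last for $L_k$ levels and no longer. There are $\log_\rho r$ levels, which leads to $\rho=r^{1/L_k}$. Section 4 turns this into a lower bound and an algorithm. The algorithm must also handle levels that fall and strata that become bounded. Section 5 treats substrata chosen at query time.

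## 3 Optimal Merging of Substrata

### 3.1 Merging Samples

**Lemma 1** (cf. [10]). *Let $P_1,\dots,P_t$ be disjoint sets with known sizes and independent uniform samples of sizes at least $\min(|P_j|,c)$. From these we can draw a uniform sample of size $s=\min(|P|,c)$ from their union $P$.*

*Proof.* Draw $(H_1,\dots,H_t)$ with the distribution of the intersection sizes of a uniform $s$-subset of $P$ with the sets $P_j$. Since $H_j\le\min(|P_j|,c)$, we can choose $H_j$ records uniformly from the $j$th sample. Given the $H_j$, these choices are independent uniform subsets of the $P_j$, as required. ∎

We call this a *merge with capacity $c$*.

### 3.2 The Fibonacci Schedule

A *tree of order* $1$ or $2$ is a unit interval. A tree of order $j\ge3$ has as its root an interval of length $F_j$. The root is divided, at its *split point*, into a left tree of order $j-1$ and a right tree of order $j-2$.

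Let $\mathcal B_k$ be the forest of trees of orders $k,k-1,\dots,1$, placed side by side to cover $[0,L_k)$. Its nodes are called *blocks*. Any two blocks are nested or disjoint. For a block $[a,b)$, put
$$\theta[a,b)=2b-a-1.$$
A block has a larger $\theta$ than each of its descendants. Shifting a block by $s$ adds $s$ to $\theta$.

**Lemma 2.** *On the non-leaf blocks of $\mathcal B_k$, the function $\theta$ takes each integer value in $[0,L_k)\setminus\{L_0,\dots,L_{k-1}\}$ exactly once, and takes no other value.*

*Proof.* Let $\Theta_k$ be the multiset of these values. It is empty for $k\le2$, as claimed.

Let $k\ge3$. The forest $\mathcal B_k$ is the tree of order $k$, followed by $\mathcal B_{k-1}$ shifted by $F_k$. The forest $\mathcal B_{k-1}$ is the same tree without its root, followed by $\mathcal B_{k-3}$ shifted by $F_k$. The root has $\theta=2F_k-1=F_k+L_{k-2}$. So $\Theta_k$ is obtained from $\Theta_{k-1}$ by adding
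$$F_k+\big((\Theta_{k-1}\setminus\Theta_{k-3})\cup\{L_{k-2}\}\big).$$
By induction, the set in parentheses consists of the integers strictly between $L_{k-3}$ and $L_{k-1}$. Its shift consists of those strictly between $L_{k-1}$ and $L_k$. ∎

For an integer $0\le x<L_k$, call a non-leaf block *ripe* if $\theta\le x$. Let $C_x$ be $\{0,\dots,x\}$ with the split points of all ripe blocks removed. For $k=4$ this gives:

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $C_x$ | 0 | 0,1 | 0,1,2 | 0,2,3 | 0,2,3,4 | 0,3,4,5 | 0,3,5,6 |

**Lemma 3.** *We have $0,x\in C_x$ and $|C_x|\le k$. Suppose $0\le a<x$ and $a\notin C_x$, and let $a'$ be the largest element of $C_x$ below $a$. Then some ripe block $[a',b')$ contains $a$.*

*Proof.* A non-leaf block $[a,b)$ has $\theta>b$. So the split points of ripe blocks lie strictly between $0$ and $x$, and they are distinct. By Lemma 2, $|C_x|$ is the number of $j\in\{0,\dots,k-1\}$ with $L_j\le x$.

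For the last claim, take the largest ripe block that has $a$ in its interior. All its non-leaf descendants are ripe, so none of its interior points is in $C_x$. Its left endpoint is in $C_x$, since otherwise that endpoint would be the split point of a larger ripe block. ∎

### 3.3 No Schedule Lasts Longer

The converse has a short explanation. Consider the last level $b$ that is ever merged with level $0$. The levels after $b$ have only $k-1$ intervals available. Until $b$ can be merged with $0$, they have only $k-2$. This gives the recurrence for $L_k$.

Our lower bound needs a version with $D$ steps per level and a small error term. Write $\|x\|$ for the distance from $x$ to the nearest multiple of $D$.

**Lemma 4.** *For each $k\ge1$ there is an $\eta\in(0,1)$ with the following property. Let $D\ge1$ be an integer and $T=L_kD$. There is no sequence of equivalence relations $\sim_x$ on $\{0,\dots,x\}$, for $0\le x\le T$, such that:*

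1. *each $\sim_x$ has at most $k$ classes;*
2. *$a\sim_xb$ implies $a\sim_{x'}b$ for all $x'\ge x$;*
3. *whenever $a\le b$ and $a\sim_xb$,*
$$2b-a\le x+D-4+\eta(\|a\|+\|x\|). \tag{4}$$

*Proof.* Set $\lambda_0=1$ and $\lambda_1=(1+\eta)/(1-\eta)$. For $2\le j\le k$, set
$$\kappa_j=\frac{1+\eta}{2-(1+\eta)\lambda_{j-2}},\qquad\lambda_j=\kappa_j\lambda_{j-1}.$$
At $\eta=0$ all these numbers equal $1$. By continuity, we can fix $\eta\in(0,1)$ so that all denominators are positive. Then $\kappa_j,\lambda_j\ge1$.

Assume conditions 2 and 3. We prove the following claim by induction on $j\le k$. Taking $j=k$, $t=d=0$ and $X=T$ then contradicts condition 1.

> *Let $t,d,X\ge0$ be integers with $(t+L_j)D+\lambda_jd\le X\le T$, and let $a=tD+d$. Then for some $x\in[a,X]$, the set $\{a,\dots,x\}$ meets more than $j$ classes of $\sim_x$.*

For $j=0$, take $x=a$. For $j=1$, write $X=(t+1)D+u$, so that $u\ge\lambda_1d$. If $a\sim_XX$, then (4) gives $(1-\eta)u\le(1+\eta)d-4$, which is false. So $x=X$ works.

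Let $j\ge2$, and let $b$ be the largest element with $b\sim_Xa$. By condition 2, no element larger than $b$ is equivalent to $a$ or $b$ at any time up to $X$. Put $t'=t+L_{j-2}+1$ and $d'=b+1-t'D$. Note that $t'+L_{j-1}=t+L_j$.

*Case 1: $d'\le\kappa_jd$.* Apply the claim for $j-1$ to $t'$, $\max(d',0)$ and $X$. At some time $x\le X$, the elements larger than $b$ meet at least $j$ classes. The class of $a$ is one more.

*Case 2: $d'>\kappa_jd$.* Put $J=(t'+L_{j-2})D\le X$ and $X'=J+\lceil\lambda_{j-2}d'\rceil\ge b+1$. Suppose that $a\sim_xb$ at a time $x=J+u$ with $u\ge0$. Since $2b-a=J+D+2d'-d-2$, inequality (4) gives
$$(1+\eta)u\ge2d'-(1+\eta)d+2>(1+\eta)\lambda_{j-2}d'+2.$$
The second inequality uses $d'>\kappa_jd$. Thus $u>\lambda_{j-2}d'+1$, and so $x>X'$.

It follows that $X>X'$ and that $a\not\sim_{X'}b$. By condition 2, $a$ and $b$ are inequivalent at all times up to $X'$. Apply the claim for $j-2$ to $t'$, $d'$ and $X'$. At some time $x\le X'$, the elements larger than $b$ meet at least $j-1$ classes. The classes of $a$ and $b$ are two more. ∎

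## 4 Streaming SRS with $k$ Substrata

### 4.1 A Lower Bound

**Theorem 1.** *For each $k$ there is a constant $c_k$ such that the following holds. Let $r\ge2^{L_k}$. For every $k$-sampler with memory $M$, there is a stream on which*
$$V\ \ge\ \frac{r^{1/L_k}}{2^{20}\,k^3\min(c_k,\,1+\log_2r)^5}\;V^*(M/2)\ >\ 0.$$
*Every nonempty stratum of this stream has at least $2M$ records.*

**The streams.** Fix $\eta\in(0,1)$ and positive integers $\Lambda,D$ with $T=\Lambda D\le\log_2r$. For $0\le x\le T$, put
$$q_x=2^{-\eta\|x\|/3},\qquad Z=\sum_{x=0}^Tq_x,\qquad A_x=\lceil2^{T-x}q_x\rceil.$$
The numbers $2^{T-x}q_x$ decrease from $2^T$ to $1$. So $A_x$ is nonincreasing, and $A_x\le2^{T-x+1}q_x$. The purpose of the factors $q_x$ is to keep $Z$ bounded as $D$ grows:
$$Z\le\min\Big(T+1,\ \frac{2(\Lambda+1)}{1-2^{-\eta/3}}\Big). \tag{5}$$

Put $\mu=M/2^T$. Choose $N\ge2M$ so large that, for every $x$,
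$$Nq_x\ge4k\qquad\text{and}\qquad\bar p_x:=\frac{8Z\mu2^x}{Nq_x^3}\le\frac12.$$

Order the strata by a uniformly random permutation, and call the first one the *target*. The stream has epochs $0,\dots,T$. In epoch $x$, the first $A_x$ strata are *active*. Each active stratum receives $N_x=\lceil Nq_x\rceil$ records, whose values are equally spaced with mean $0$ and sum of squares $4^x$. Within an epoch, the active strata are served in the order of their original identifiers.

For a fixed seed and stream, the *rate* of a substratum $P$ is $\pi_P=\mathbb Es_P/|P|$. It is the probability that any given record of $P$ is in the sample, and we also call it the rate of that record.

**Lemma 5.** *Let $R=2^{D-19}/(k^3Z^5)$. Suppose that $V\le R\,V^*(M/2)$ at the end of every epoch, for every permutation. Then there are a seed, a permutation, and nonempty sets $G_a$ of the target's records from epoch $a$, for $0\le a\le T$, such that:*

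*(a) From the end of epoch $a$ onward, each record of $G_a$ is stored with probability at most $\bar p_a$.*

*(b) If $a\le b\le x$, and every record of $G_b$ has rate at most $\bar p_a$ at the end of epoch $x$, then (4) holds.*

*Proof.* Consider the end of any epoch. A stratum last active in epoch $y$ has at most $2NZ$ records and $Q\le\frac434^y$. So its weight is at most $\sqrt{3NZ}\,2^y$. Therefore
$$W\le\sqrt{3NZ}\sum_yA_y2^y\le\sqrt{3NZ}\;2^{T+1}Z.$$
By (1) and (2), the cost is at most $2RW^2/M\le24RNZ^34^T/M$.

For a fixed seed and permutation, let $m_x$ be the expected number of stored records of the target at the end of epoch $x$. Let $K_x$ be the target's contribution to the cost at that time. Given the seed and the stream up to then, the target is uniform among the $A_x$ active strata. Averaging over seeds and permutations thus gives
$$\mathbb Em_x\le\frac{\mu2^x}{q_x},\qquad\mathbb EK_x\le\frac{24RNZ^32^x}{\mu q_x}.$$
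By Markov's inequality, each quantity exceeds $4Z/q_x$ times its bound with probability at most $q_x/(4Z)$. These probabilities sum to at most $1/2$. We can therefore fix a seed and a permutation such that, for all $x$,
$$m_x\le\frac{4Z\mu2^x}{q_x^2},\qquad K_x\le\frac{96RNZ^42^x}{\mu q_x^2}. \tag{6}$$

At the end of epoch $a$, at least half of the target's records from that epoch are stored with probability at most $2m_a/N_a\le\bar p_a$. Let these records form $G_a$. A discarded record never returns, so (a) holds.

For (b), the records of $G_b$ have rate at most $1/2$, so they lie in sampled substrata. One such substratum $P$ contains $\ell\ge N_b/(2k)\ge2$ of them. Any $\ell$ distinct terms of a progression with spacing $\delta$ have $Q\ge\delta^2\ell(\ell^2-1)/12$, with equality for consecutive terms. Hence
$$Q(P)\ge4^b\,\frac{\ell(\ell^2-1)}{N_b^3}\ge\frac{4^b}{11k^3}.$$
By Jensen's inequality,
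$$K_x\ge\Big(\frac1{\pi_P}-1\Big)Q(P)\ge\frac{4^b}{22k^3\bar p_a}.$$
Comparing this with (6), and using $22\cdot8\cdot96<2^{15}$ and $q_x\le1$, we obtain
$$2^{2b-a-x}\le2^{15}k^3Z^5R\,q_a^{-3}q_x^{-3}=2^{D-4+\eta(\|a\|+\|x\|)}.$$
This is (4). ∎

*Proof of Theorem 1.* Take $\eta$ from Lemma 4, $\Lambda=L_k$ and $D=\lfloor(\log_2r)/L_k\rfloor$. Suppose for contradiction that the hypothesis of Lemma 5 holds, and fix the objects it provides.

Let $\Pi_x$ be the set of rates of the target's sampled substrata at the end of epoch $x$. Then $|\Pi_x|\le k$. For each $a$, define
$$p_a(a-1)=\bar p_a,\qquad p_a(x)=\max\{p\in\Pi_x:\ p\le p_a(x-1)\}\quad(x\ge a).$$
We check by induction on $x$ that $p_a(x)$ exists and bounds the rates of all records in $G_a$ at the end of epoch $x$. Rates cannot increase over time. So each such record has rate at most $p_a(x-1)\le1/2$, by Lemma 5(a) when $x=a$ and by induction otherwise. That rate belongs to $\Pi_x$, and hence is at most $p_a(x)$.

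Define $a\sim_xb$ to mean $p_a(x)=p_b(x)$. There are at most $k$ classes, and equal values remain equal. If $a\le b$ and $a\sim_xb$, all records of $G_b$ have rate at most $p_a(x)\le\bar p_a$. So (4) holds by Lemma 5(b). This contradicts Lemma 4.

Thus $V>R\,V^*(M/2)$ at the end of some epoch of some stream. Every nonempty stratum then has at least $N\ge2M$ records, and $V^*(M/2)>0$ by (3). The stated bound follows from $2^D\ge r^{1/L_k}/2$ and (5). ∎

### 4.2 F-VOILA: A Matching Streaming Algorithm

Fix $0<\varepsilon\le1/2$ and assume $M\ge8r/\varepsilon$. Set
$$\rho=\lceil r^{1/L_k}\rceil\ge2,\qquad M_0=(1-\varepsilon/2)M,\qquad m=\Big\lfloor\frac{\varepsilon M}{8r}\Big\rfloor\ge\frac{\varepsilon M}{16r}.$$

The algorithm maintains $n_i$ and $w_i$ with $O(1)$ counters per stratum. From these it computes the offline allocation for budget $M_0$, as follows. Let $z_i=\min(n_i,w_i/\tau)$, extended to $\tau=0$ by continuity. Choose the smallest $\tau\ge0$ for which $\sum z_i\le M_0$. If $\tau>0$, the sum equals $M_0$. Since $n_i$ and $w_i$ never decrease, neither does $\tau$.

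Put $y_i=\max(1,rz_i/M)$. Then $1\le y_i<r$ and $\sum y_i\le2r$. The *level* of stratum $i$ is
$$x_i=\lfloor\log_\rho y_i\rfloor\in\{0,\dots,L_k-1\}.$$

Each stratum has a *tail* of recent records, stored in full. Its other records carry integer *labels*. Records with the same label form one substratum, represented by the label, a count and a sample. As in reservoir sampling, the memory bound applies after an arrival has been processed.

> **Algorithm 1. F-VOILA: process one record.**
>
> 1. Append the record to the tail of its stratum, and update that stratum's statistics.
> 2. Compute $\tau$ and the levels $x_1,\dots,x_r$.
> 3. For each stratum $i$:
>    - (a) If $w_i\le\tau n_i$, move all records out of the tail and give them label $x_i$.
>    - (b) Replace each label $a$ by the largest element of $C_{x_i}$ that is at most $a$.
>    - (c) For each label $a$, merge the sets now carrying it, with capacity $m\rho^a$.

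**Lemma 6.** *F-VOILA is a $k$-sampler with memory $M$.*

*Proof.* Labels never increase and tails are stored in full, so Lemma 1 applies to every merge. The labels and sample sizes are determined by the stream. Different merges use disjoint inputs and fresh randomness. The samples are therefore uniform and independent. By Lemma 3, each stratum has at most $k$ labels.

A tail remains nonempty only if $w_i>\tau n_i$, in which case $z_i=n_i$. So the tails hold at most $M_0$ records. The other samples hold at most
$$\sum_i\sum_{a\le x_i}m\rho^a\le2m\sum_iy_i\le4mr\le\varepsilon M/2$$
records. ∎

To bound the variance, put
$$h=\tau M/r,\qquad g_i=hy_i=\max\big(h,\ \min(\tau n_i,w_i)\big).$$
Levels can move in both directions, but $h$ and $g_i$ never decrease. Moreover,
$$\rho^{x_i}h\le g_i\le\rho^{x_i+1}h. \tag{7}$$

For a labelled record $v$ of stratum $i$, let $\omega(v)$ be the value of $w_i$ when $v$ was first labelled. Any set $P$ of labelled records of that stratum has $w(P)\le\max_{v\in P}\omega(v)$, because all of $P$ had arrived when its last record was labelled.

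**Lemma 7.** *For each record $v$ of stratum $i$ with current label $a$, there is a block $[a,b)$ such that*
$$\omega(v)\le\rho^b\min\big(h,\ \rho^{-\theta[a,b)}g_i\big). \tag{8}$$

*Proof.* Since $h$ and $g_i$ never decrease, we need only check (8) when a label is assigned or changed. A record is first labelled when $w_i\le\tau n_i$, so $\omega(v)\le g_i$ from then on.

Suppose the new label is $x_i$. Use the leaf $[x_i,x_i+1)$, which has $\theta=x_i+1$. By (7), the right side of (8) equals $g_i$, so (8) holds.

Otherwise a label $a<x_i$ is lowered to some $a'<a$. Let $[a,b)$ be the block previously used for $v$. Lemma 3 gives a block $[a',b')$ that contains $a$ and has $\theta[a',b')\le x_i$. Blocks are nested or disjoint, so $b\le b'$. Hence $\omega(v)\le\rho^{b'}h$. By (7), $h\le\rho^{-\theta[a',b')}g_i$. This proves (8) for the new block. ∎

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $M\ge8r/\varepsilon$. At every point of every stream, F-VOILA satisfies*
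$$V\le1024\,\varepsilon^{-2}\,\lceil r^{1/L_k}\rceil\;V^*\big((1-\varepsilon)M\big).$$

*Proof.* If $\tau=0$, then $h=0$. By (8), every labelled substratum then has weight zero, so $V=0$. Assume $\tau>0$.

Consider a sampled substratum $P$ of stratum $i$, with label $a$. Apply Lemma 7 to its record with the largest $\omega$, and write $\theta=2b-a-1$ for the resulting block. The cost of $P$ is at most
$$\frac{w(P)^2}{m\rho^a}\le\frac\rho m\min\big(\rho^\theta h^2,\ \rho^{-\theta}g_i^2\big)=\frac{\rho\,g_ih}m\,\rho^{-|\theta-\log_\rho y_i|}.$$
Different labels use different blocks. By Lemma 2, each value of $\theta$ belongs to at most one non-leaf block, and it belongs to at most one leaf. Also $\sum_{\theta\in\mathbb Z}\rho^{-|\theta-s|}\le4$ for every real $s$. So stratum $i$ has cost at most $8\rho g_ih/m$. Since $\sum g_i\le2rh$,
$$K\le\frac{16\rho rh^2}m\le\frac{256\,\rho\,\tau^2M}\varepsilon. \tag{9}$$

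Next we bound the offline cost from below. For any $0<s_i\le n_i$,
$$w_i^2\Big(\frac1{s_i}-\frac1{n_i}\Big)\ge\tau^2(z_i-s_i).$$
This is immediate if $s_i\ge z_i$. If $s_i<z_i$, the left side is at least $w_i^2(z_i-s_i)/z_i^2$, and $w_i\ge\tau z_i$. Summing over the strata gives
$$K^*\big((1-\varepsilon)M\big)\ge\tau^2\big(M_0-(1-\varepsilon)M\big)=\varepsilon\tau^2M/2.$$
Combining this with (9) and (1) completes the proof. ∎

The tails are needed only to compete on bounded strata. Without them, one can take $\tau=W/M_0$ and $z_i=w_i/\tau$ (zero if $W=0$), and label every record on arrival. Then $g_i=\max(h,w_i)$, and the proof of (9) gives $K=O(\rho W^2/M)$ for $\varepsilon=1/2$. Whenever the condition for (3) holds, this is $O(\rho)K^*(M)$, with at most $k$ substrata of any kind per stratum.

**Corollary 1.** *Let $M\ge16r$. For fixed $k$, the optimal variance ratio of a $k$-sampler is $\Theta(r^{1/(F_{k+2}-1)})$. A constant ratio is achieved with $k=\lceil\log_\varphi(1+\log_2r)\rceil$, and any constant ratio requires*
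$$k\ge\log_\varphi\log_2r-O(\log\log\log r).$$

*Proof.* The first statement follows from Theorems 1 and 2 with $\varepsilon=1/2$. For the others, we use $\varphi^k\le L_k+1\le\varphi^{k+1}$. The stated choice of $k$ gives $L_k\ge\log_2r$, and hence $\rho=2$.

Conversely, suppose the ratio is at most a constant $R$. If $L_k>\log_2r$, the bound on $k$ follows at once. Otherwise $k\le L_k\le\log_2r$, and Theorem 1 gives $r^{1/L_k}\le2^{20}R(1+\log_2r)^8$. Thus $L_k=\Omega(\log r/\log\log r)$, which gives the bound. ∎

## 5 Substrata Chosen at Query Time

A *query-time $k$-sampler* stores at most $M$ records, organized in any way, and cannot recover discarded records. When queried, it selects from them a sample that satisfies conditions 1 and 2 of Definition 1. Its variance ratio is that of the reported sample.

**Theorem 3.** *For fixed $k$ and $M\ge16r$, the optimal variance ratio of a query-time $k$-sampler is $\Theta(r^{1/(2^k-1)})$.*

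*Proof.* Put $\Lambda=2^k-1$.

*Upper bound.* Run Algorithm 1 with $\varepsilon=1/2$, $\rho=2$ and $C_x=\{0,\dots,x\}$. The proof of the memory bound is unchanged. A label is now only ever set to the current level. So, as in Lemma 7, a record with label $a$ has $\omega(v)\le2^{a+1}h$.

Let $D=\lceil(\log_2r)/\Lambda\rceil$. For a stratum $i$ at level $x$, put
$$b_j=\max\big(0,\ x+1-(2^j-1)D\big),\qquad0\le j\le k.$$
Then $b_0=x+1$, and $b_k=0$ because $x<\log_2r$. To answer a query, for each $1\le j\le k$ merge the substrata with labels in $[b_j,b_{j-1})$, with capacity $m2^{b_j}$. Report these samples and the tails, leaving the stored samples unchanged.

A nonempty group has weight at most $2^{b_{j-1}}h$. It also has $b_{j-1}>0$, which implies $2b_{j-1}-b_j\le x+1+D$. Its cost is therefore at most
$$2^{x+1+D}h^2/m\le2^{D+1}g_ih/m.$$
The rest of the proof of Theorem 2 gives ratio $O(k2^D)=O(kr^{1/\Lambda})$.

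*Lower bound.* Let $r\ge2^\Lambda$. Use the streams of Section 4.1 with $\eta=1/2$ and $D=\lfloor(\log_2r)/\Lambda\rfloor$. The proof of Lemma 5 applies unchanged, since part (a) concerns stored records and part (b) concerns the reported sample. Suppose its hypothesis holds.

At the end of epoch $T$, let $p_a$ be the largest rate of a record in $G_a$. A reported record must be stored, so $p_a\le\bar p_a\le1/2$. The numbers $p_a$ therefore take at most $k$ values. If $a\le b$ and $p_a=p_b$, Lemma 5(b) with $x=T$ gives
$$2(b+1)\le a+\eta\|a\|+2^kD.$$
Set $a_0=0$, and let $a_{j+1}$ be one more than the largest $b$ with $p_b=p_{a_j}$. The function $a+\eta\|a\|$ is increasing and equals $a$ at multiples of $D$. By induction,
$$a_j\le(2^k-2^{k-j})D\le T\qquad(0\le j\le k).$$
So $p_{a_0},\dots,p_{a_k}$ are $k+1$ distinct values, a contradiction. The ratio thus exceeds $2^{D-19}/(k^3Z^5)$, which is $\Omega(r^{1/\Lambda})$ by (5). ∎

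## 6 Conclusions

The linear gap between streaming and offline SRS closes rapidly when strata can be subdivided. With $k$ sampled substrata per stratum, the optimal variance ratio is $\Theta(r^{1/(F_{k+2}-1)})$, and about $\log_\varphi\log_2r$ substrata make it constant. The Fibonacci numbers arise because merges are irreversible. When merging can wait until query time, the exponent becomes $1/(2^k-1)$.

These are worst-case results. We have not optimized the constants or evaluated F-VOILA experimentally. Questions that remain include (1) the exact dependence of the ratio on $k$ when $k$ grows with $r$, (2) the optimal dependence on $\varepsilon$ for bounded strata, and (3) the corresponding trade-off over sliding windows.

## References

1. T. D. Nguyen, M.-H. Shih, D. Srivastava, S. Tirthapura, B. Xu. Variance-optimal offline and streaming stratified random sampling. arXiv:1801.09039, 2018. Later version: Stratified random sampling from streaming and stored data, 2019.
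2. J. Neyman. On the two different aspects of the representative method. *J. Royal Statistical Society* 97, 1934.
3. W. G. Cochran. *Sampling Techniques*, 3rd ed. Wiley, 1977.
4. H. Stenger, S. Gabler. Combining random sampling and census strategies. *Metrika* 61, 2005.
5. J. Wesołowski, R. Wieczorkowski, W. Wójciak. Optimality of the recursive Neyman allocation. arXiv:2105.14486.
6. R. Gemulla, W. Lehner, P. J. Haas. A dip in the reservoir: maintaining sample synopses of evolving datasets. VLDB, 2006.
7. M. Al-Kateb, B. S. Lee. Adaptive stratified reservoir sampling over heterogeneous data streams. *Information Systems* 39, 2014.
8. D. Ting. Adaptive threshold sampling. arXiv:1708.04970.
9. N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54, 2007.
10. P. G. Brown, P. J. Haas. Techniques for warehousing of sample data. ICDE, 2006.
11. S. Chaudhuri, G. Das, M. Datar, R. Motwani, V. Narasayya. Overcoming limitations of sampling for aggregation queries. ICDE, 2001.
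12. M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Computing* 31, 2002.
13. M. A. Moreno, S. Rodriguez Papa, E. Dolson. Algorithms for efficient, compact online data stream curation. arXiv:2403.00266.
14. K. Bringmann, B. Doerr, A. Neumann, J. Sliacan. Online checkpointing with improved worst-case guarantees. arXiv:1302.4216.
15. A. Bar-On, I. Dinur, O. Dunkelman, R. Hod, N. Keller, E. Ronen, A. Shamir. Tight bounds on online checkpointing algorithms. arXiv:1704.02659.
16. D. E. Knuth. *The Art of Computer Programming, Vol. 3: Sorting and Searching*. Addison-Wesley, 1973.
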